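# A Product Law for the Cost of Monotone Lipschitz Variational Inclusion and Null Point Problems with Separate Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a strongly monotone Lipschitz variational inequality over the common solutions of $0\in Ax+Bx$ and $G_1x=\dots=G_mx=0$ in a real Hilbert space. Here $A$ is maximally monotone, $B$ and the $G_i$ are monotone and Lipschitz continuous, and a common solution exists. Wang, Li, Yao and Jiang proved strong convergence, without a rate, for one inverse strongly monotone $G_1$. We give a multi-step inertial regularized method that converges strongly without inverse strong monotonicity and without knowledge of any constant. Its inner procedure reaches a residual $\varepsilon$ for the inclusion and $\delta_i$ for $G_i$ with $O(1/(\varepsilon\min_i\delta_i))$ evaluations of $B$ and $O(1/\delta_i^2)$ evaluations of $G_i$. In infinite dimension, all these orders are optimal for small tolerances in any ratio, even among randomized methods. When $m=1$, both $B$ and $G_1$ are inverse strongly monotone, and either $A=0$ or $\varepsilon/\delta_1\to0$, a second method, which uses the problem constants, attains the sharp leading constants of both counts at once.

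**Keywords:** variational inclusion; null point; regularized method; strong convergence; evaluation complexity

**MSC:** 47H05; 47J25; 65K15; 68Q25

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a maximally monotone operator $A:H\to2^H$ and a monotone $L$-Lipschitz operator $B:H\to H$, the variational inclusion problem is to

$$\text{find } x\in H \text{ with } 0\in Ax+Bx. \tag{1}$$

Its solution set is written $\Phi$. The classical methods of Lions and Mercier [1] and Tseng [2] use values of $B$ and of the resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$, and their convergence is weak in general. Hieu, Anh and Ha [3] obtained strong convergence by adding a vanishing multiple of a strongly monotone operator $F$.

Adding null point constraints leads to the problem

$$\text{find } x^\S\in\Omega:=\Phi\cap\bigcap_{i=1}^mG_i^{-1}(0)\ \text{ with }\ \langle Fx^\S,x-x^\S\rangle\ge0\quad\forall x\in\Omega. \tag{2}$$

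The closest earlier work is that of Wang, Li, Yao and Jiang [4], who treat one inverse strongly monotone operator $G$. They apply multi-step inertial splitting steps to $A+B+\alpha_n^\omega G+\alpha_nF$, where $0<\omega<1$, and prove that $x_n\to x^\S$ when

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\frac{\alpha_{n+1}-\alpha_n}{\alpha_{n+1}\alpha_n^2}\to0.$$

Their stepsizes depend on the modulus of $G$, and they give no rate.

Rates are well understood for a single inclusion. Halpern's iteration [5] has residual $O(1/n)$ and is exactly optimal for one nonexpansive mapping [6,7]. Anchored extragradient methods reach the same order for monotone Lipschitz problems [8–10], and can converge strongly [11]. For variational inequalities over $\Phi$, Boţ, Chenchene, Csetnek and Hulett [12] recently obtained residuals $O(n^{-s})$, $0<s<1$, under summability and boundedness assumptions. These results do not give the cost of (2), because the residual of a sum can be much smaller than the residuals of its terms.

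We give every constraint its own tolerance. Put $r(y)=\inf\{\|v\|:v\in Ay+By\}$, and call $y$ an *$(\varepsilon,\delta)$-solution* if

$$r(y)\le\varepsilon,\qquad\|G_iy\|\le\delta_i\quad(i=1,\dots,m). \tag{3}$$

For monotone $L_i$-Lipschitz operators $G_i$, set

$$e=\varepsilon/L,\qquad d_i=\delta_i/L_i,\qquad d=\min_id_i. \tag{4}$$

Let $R$ bound the distance from the starting point to $\Omega\ne\emptyset$. Let $N_B$ and $N_i$ count the evaluations of $B$ and $G_i$. The usual Fejér argument gives the order $R^2/\min\{e,d\}^2$ for every count, and we claim nothing new for equal tolerances. Our results are the following.

1. Algorithm 1 converges strongly to $x^\S$. It needs neither inverse strong monotonicity, nor the third condition on $\alpha_n$, nor any constant of the operators (Theorem 1).

2. In infinite dimension, for $e,d_1,\dots,d_m\le R/8$, the optimal worst-case counts satisfy
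$$1+N_B\asymp\frac{R^2}{e\,d},\qquad1+N_i\asymp\frac{R^2}{d_i^2}, \tag{5}$$
with absolute constants. The inner procedure of Algorithm 1, given $L$ and the $L_i$, attains all of them together (Theorems 1 and 3). Thus the cost in $B$ is governed by the *product* of two tolerances, whichever of them is smaller.

3. Suppose that $m=1$, that $B$ and $G_1$ are $1/L$- and $1/L_1$-inverse strongly monotone, and that $A=0$ or $e/d\to0$. In infinite dimension, as $\max\{e,d\}/R\to0$, the optimal counts are asymptotically $R^2/(4e(e+d))$ and $R^2/(4d(e+d))$, and one method attains both (Theorems 2 and 3).

We know of no earlier matching bounds with separate tolerances. Several of our tools are known. The outer step is Yamada's hybrid steepest descent step [13]. Relative-error proximal steps and separating half-spaces are used as by Solodov and Svaiter [14,15]. Evaluating operators at different frequencies is the idea of Lan's sliding [16]. The lower bounds build on the resisting oracles of Nemirovski and Yudin [17], with a flat region near zero to handle randomization, as in Woodworth and Srebro [18].

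Section 2 collects auxiliary results. Section 3 contains the algorithms and the upper bounds. Section 4 proves the lower bounds through three examples.

## 2. Preliminaries

**Definition 1** ([19]). A mapping $T:H\to H$ is *monotone*, *$\xi$-strongly monotone*, or *$\gamma$-inverse strongly monotone* if, for all $x,y$, the product $\langle Tx-Ty,x-y\rangle$ is at least $0$, $\xi\|x-y\|^2$, or $\gamma\|Tx-Ty\|^2$, respectively. It is *firmly nonexpansive* if the last property holds with $\gamma=1$. A set-valued operator is *maximally monotone* if its graph is monotone and has no proper monotone extension.

A $\gamma$-inverse strongly monotone mapping is monotone and $1/\gamma$-Lipschitz. A mapping $U$ is firmly nonexpansive exactly when $I-2U$ is nonexpansive. For $0<\sigma<1$, expanding the square shows that

$$\|a-c\|\le\sigma\|c\|\ \Longrightarrow\ 2\langle a,c\rangle\ge\|a\|^2+(1-\sigma^2)\|c\|^2\ge2\sqrt{1-\sigma^2}\,\|a\|\|c\|. \tag{6}$$

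**Lemma 1** ([19]). *If $A$ is maximally monotone and $B:H\to H$ is monotone and continuous, then $B$ and $A+B$ are maximally monotone. A maximally monotone operator has a closed convex zero set, and its graph is sequentially closed in the weak–strong topology.*

**Lemma 2** ([20]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nc_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

The next two lemmas come from known potential arguments. We prove them in the form needed here.

**Lemma 3** (cf. [6,21]). *Let $\mathcal T$ be a nonexpansive mapping of a Hilbert space with a fixed point $Z^*$. Let $\|Z_1-Z^*\|\le R$ and $Z_{n+1}=(Z_1+n\mathcal TZ_n)/(n+1)$. Then*

$$\|Z_n-\mathcal TZ_n\|\le\frac{2R}n,\qquad\|Z_n-Z^*\|^2-\|\mathcal TZ_n-Z^*\|^2\le\frac{R^2}n.$$

**Proof.** Put $g_n=(Z_n-\mathcal TZ_n)/2$ and $W_n=(n-1)\|g_n\|^2+\langle g_n,Z_n-Z_1\rangle$. We have

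$$Z_{n+1}-Z_n=\frac{Z_1-Z_{n+1}}n-2g_n=\frac{Z_1-Z_n-2ng_n}{n+1}.$$

In the inequality $\|g_{n+1}-g_n\|^2\le\langle g_{n+1}-g_n,Z_{n+1}-Z_n\rangle$, pair $g_{n+1}$ with the first expression and $g_n$ with the second. This gives $W_{n+1}/n\le W_n/(n+1)$. Since $W_1=0$, we get $W_n\le0$, and hence

$$0\le\tfrac14\big(\|Z_n-Z^*\|^2-\|\mathcal TZ_n-Z^*\|^2\big)=\langle g_n,Z_n-Z^*\rangle-\|g_n\|^2\le R\|g_n\|-n\|g_n\|^2.$$

Both bounds follow. □

The following iteration is the composite fast extragradient method [9,10], applied to a resolvent equation. Its potential also appears in [22].

**Lemma 4.** *Let $A$ be maximally monotone and $B:H\to H$ monotone. Let $u\in H$, $\lambda,\hat L>0$ and $0<\sigma<1$. Put*

$$B'x=Bx+\frac{x-u}\lambda,\qquad\tau=\frac\lambda{1+\lambda\hat L},\qquad K=\Big\lceil\frac{2(1+\lambda\hat L)}\sigma\Big\rceil.$$

*Starting from $z_0=u$ and $g_0=0$, compute for $0\le j<K$*

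$$\bar z_j=\frac{u+jz_j}{j+1},\qquad z_j'=\bar z_j-\frac{j\tau}{j+1}g_j,\qquad z_{j+1}=J_{\tau A}(\bar z_j-\tau B'z_j'),$$

$$g_{j+1}=\frac{\bar z_j-z_{j+1}}\tau+B'z_{j+1}-B'z_j'.$$

*If $\|Bz_{j+1}-Bz_j'\|\le\hat L\|z_{j+1}-z_j'\|$ for each $j$, then $y=z_K$ and $v=g_K-(y-u)/\lambda$ satisfy*

$$v\in(A+B)y,\qquad\|\lambda v+y-u\|\le\sigma\|y-u\|. \tag{7}$$

*The computation uses $2K$ evaluations of $B$ and $K$ resolvents.*

**Proof.** By construction, $g_{j+1}\in(A+B')z_{j+1}$. Put $\theta=1/(j+1)$, $\tilde g=(\bar z_j-z_{j+1})/\tau$ and $h=(1-\theta)g_j$. Since $z_j'-z_{j+1}=\tau(\tilde g-h)$, the hypothesis gives $\|g_{j+1}-\tilde g\|\le\|\tilde g-h\|$, that is,

$$2\langle g_{j+1}-h,\tilde g\rangle\ge\|g_{j+1}\|^2-\|h\|^2.$$

Moreover,

$$z_{j+1}-z_j=-\theta(z_j-u)-\tau\tilde g,\qquad(1-\theta)(z_{j+1}-z_j)=-\theta(z_{j+1}-u)-\tau\tilde g.$$

Monotonicity, which is not needed when $j=0$, yields

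$$0\le(1-\theta)\langle g_{j+1}-g_j,z_{j+1}-z_j\rangle=-\theta\langle g_{j+1},z_{j+1}-u\rangle+\theta\langle h,z_j-u\rangle-\tau\langle g_{j+1}-h,\tilde g\rangle.$$

Thus $V_j=\langle g_j,z_j-u\rangle+\frac{j\tau}2\|g_j\|^2$ satisfies $V_{j+1}\le(1-\theta)V_j$, so $V_K\le0$. Therefore $\lambda\|g_K\|\le\frac{2\lambda}{K\tau}\|y-u\|\le\sigma\|y-u\|$. □

## 3. Main Results

We work under the following assumptions.

- **(A1)** $A:H\to2^H$ is maximally monotone.
- **(A2)** $B:H\to H$ is monotone and $L$-Lipschitz.
- **(A3)** $F:H\to H$ is $\xi$-strongly monotone and $k$-Lipschitz.
- **(A4)** Each $G_i:H\to H$ is monotone and $L_i$-Lipschitz.
- **(A5)** $\Omega\ne\emptyset$.

By Lemma 1, $\Omega$ is closed and convex, so (2) has exactly one solution $x^\S$.

We first build a procedure that produces an $(\varepsilon,\delta)$-solution. It keeps positive estimates $\hat L,\hat L_i$ of the Lipschitz constants. In its description and in Lemmas 5 and 6, the numbers $e,d_i,d$ in (4) are formed with these estimates. Put

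$$\lambda=\frac d{8\varepsilon},\qquad\rho=\frac{\sqrt{ed}}{100}.$$

A **sweep** starts from a point $u$. It uses either $B$ itself or a constant vector $b$ in place of $B$.

- **(a)** With $B$, compute $(y,v)$ by Lemma 4 with $\sigma=1/2$. With $b$, put $y=J_{\lambda A}(u-\lambda b)$ and $v=(u-y)/\lambda$.

- **(b)** If $\|v\|>\varepsilon/2$, end the sweep with
$$u^+=u-\lambda v,\qquad\Delta=\tfrac34\|y-u\|^2,\qquad\mu=\lambda.$$

- **(c)** Otherwise evaluate the $G_iy$ in order of increasing $d_i$, and stop at the first index with $\|G_iy\|>\delta_i$. If there is none, the sweep is *successful*. If there is one, end the sweep with
$$z=y-\frac{d_i}2\frac{G_iy}{\|G_iy\|},\qquad u^+=u-\frac{d_i}4\frac{G_iz}{\|G_iz\|},\qquad\Delta=\frac{d_i^2}{16},\qquad\mu=0.$$

After an unsuccessful sweep, the current point becomes $u^+$.

> **Procedure $\mathcal S(u^0;\varepsilon,\delta)$**
>
> **Case $e\le16d$.** Starting from $u^0$, repeat sweeps with $B$ until one is successful. Return the pair $(u,y)$ of that sweep.
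>
> **Case $e>16d$.** Work in blocks, the first of which starts at $w=u^0$. A block evaluates $b=Bw$ and repeats sweeps with $b$, starting from $w$. If a sweep is successful, evaluate $By$ and return $(w,y)$. After each unsuccessful sweep, form
> $$Q=\|u^+-w\|^2+\sum\Delta,$$
> where sums run over the sweeps of the current block. As soon as $Q\ge\rho^2$, put $\Lambda=\sum\mu$ and $\bar y=\Lambda^{-1}\sum\mu y$, with $\bar y=w$ if $\Lambda=0$. Start the next block at
> $$w^+=\tfrac12\big(w+u^+-\Lambda(B\bar y-b)\big).$$
>
> **Tests.** As soon as the values are available, test the $\hat L$-Lipschitz inequality for $B$ at the pairs of Lemma 4, at $(\bar y,w)$, and at the final pair $(y,w)$. Test the $\hat L_i$-Lipschitz inequality for $G_i$ at $(y,z)$. If a test fails, double that estimate and restart from $u^0$.

An estimate that is at least the true constant is never doubled. Hence there are finitely many restarts in total, also when the estimates are carried from one call to the next.

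**Lemma 5.** *Let $p\in\Omega$, and consider a sweep that passes its tests. If it reaches (c), then $\|y-u\|\le d/8$. If it is unsuccessful, then*

$$\|u^+-p\|^2\le\|u-p\|^2-\Delta-2\mu\langle v,y-p\rangle,\qquad\Delta\ge\frac{d^2}{768}, \tag{8}$$

*and $\Delta\ge d_j^2/16$ for every $G_j$ that it evaluates.*

**Proof.** In both versions of (a) we have $\|\lambda v+y-u\|\le\frac12\|y-u\|$, so

$$\tfrac12\|y-u\|\le\lambda\|v\|\le\tfrac32\|y-u\|.$$

In (b) this gives $\|y-u\|\ge d/24$, and (8) follows from the identity

$$\|u-\lambda v-p\|^2=\|u-p\|^2+\|\lambda v+y-u\|^2-\|y-u\|^2-2\lambda\langle v,y-p\rangle.$$

In (c) it gives $\|y-u\|\le\lambda\varepsilon=d/8$. Suppose that the index $i$ is selected. The test yields

$$\|G_iz-G_iy\|\le\delta_i/2<\|G_iy\|/2,$$

so $g=G_iz/\|G_iz\|$ is well defined. By monotonicity, $\langle g,z-p\rangle\ge0$. By (6), $\langle g,y-z\rangle\ge\sqrt3\,d_i/4$. Hence

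$$\langle g,u-p\rangle\ge\frac{\sqrt3}4d_i-\frac d8\ge\frac{d_i}4,$$

and expanding $\|u^+-p\|^2$ proves (8). Every $G_j$ evaluated in the sweep has $d_j\le d_i$, which proves the last claim. □

**Lemma 6.** *Under (A1), (A2), (A4) and (A5), Procedure $\mathcal S$ terminates. In its output $(x,y)$, the point $y$ is an $(\varepsilon,\delta)$-solution, and*

$$\|x-y\|\le e+d,\qquad\|x-p\|\le\|u^0-p\|\quad\forall p\in\Omega.$$

*For $p\in\Omega$, put $\Theta=\|u^0-p\|^2-\|x-p\|^2+(e+\max_id_i)^2$. There is an absolute constant $C$ such that a run without restarts satisfies*

$$N_B\le\frac{C\Theta}{ed},\qquad N_i\le\frac{C\Theta}{d_i^2}, \tag{9}$$

*and uses at most $C\Theta\big(\frac1{ed}+\frac1{d^2}\big)$ resolvents.*

**Proof.** It suffices to consider a run in which no test fails. Each sweep evaluates each $G_i$ at most twice.

*Case $e\le16d$.* Here $v\in(A+B)y$, so $\langle v,y-p\rangle\ge0$. By (8), the run terminates, the distance to $p$ does not increase, and $\sum\Delta\le\Theta$. The successful sweep gives (3) and $\|x-y\|\le d/8$.

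There are at most $1+768\Theta/d^2$ sweeps, and each has $K=\lceil4+d/(2e)\rceil\le81d/e$. By Lemma 5, $N_i\le2+32\Theta/d_i^2$. Since $\Theta\ge d_i^2$ for all $i$, the stated counts follow.

*Case $e>16d$.* Every block is finite, because $\Delta\ge d^2/768$. We claim that each completed block satisfies

$$\|w^+-p\|^2\le\|w-p\|^2-Q/8. \tag{10}$$

In each sweep, $v-b\in Ay$ and $-Bp\in Ap$, so

$$-\langle v,y-p\rangle\le\langle Bp-b,y-p\rangle.$$

The right side is affine in $y$. Put $E=\Lambda(B\bar y-b)$. Summing and using the monotonicity of $B$, we get

$$-\sum\mu\langle v,y-p\rangle\le\Lambda\langle Bp-b,\bar y-p\rangle\le\langle E,\bar y-p\rangle.$$

Let $u^+$ be the last point of the block. Then (8) gives

$$\|u^+-p\|^2\le\|w-p\|^2-\sum\Delta+2\langle E,\bar y-p\rangle.$$

With $h=w-u^++E$, this reads

$$\langle h,w-p\rangle\ge Q/2-\langle E,\bar y-w\rangle.$$

The block has at most $1+768\rho^2/d^2$ sweeps, so

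$$\Lambda\hat L\le\frac d{8e}\Big(1+\frac{768\rho^2}{d^2}\Big)\le\frac1{128}+\frac{96}{10^4}<\frac1{50}.$$

Each sweep starts within distance $\rho\le\sqrt Q$ of $w$. Each sweep with $\mu>0$ has $\|y-u\|^2=4\Delta/3\le4Q/3$. Consequently,

$$\|\bar y-w\|\le2.2\sqrt Q,\qquad\|E\|\le0.044\sqrt Q,\qquad\|h\|\le1.044\sqrt Q.$$

Thus $\langle h,w-p\rangle\ge0.4Q$ and $\|h\|^2/4\le0.275Q$. Since $w^+=w-h/2$, inequality (10) follows.

By (10), the run terminates and $\|x-p\|\le\|u^0-p\|$. In the successful sweep, $\|y-w\|\le\rho+d/8\le e/2$. The vector $v-b+By\in(A+B)y$ therefore has norm at most $\varepsilon/2+\hat Le/2=\varepsilon$, and (3) holds.

There are at most $1+8\Theta/\rho^2$ blocks, each with two evaluations of $B$. Over the whole run, including the last block, $\sum\Delta\le8\Theta+\rho^2\le9\Theta$. Lemma 5 then gives $N_i\le2+288\Theta/d_i^2$, and at most $1+6912\Theta/d^2$ sweeps with one resolvent each. Since $\Theta\ge ed$ and $\Theta\ge d_i^2$, the proof is complete. □

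> **Algorithm 1. Multi-step inertial regularized method with separate tolerances**
>
> **Initialization.** Choose $x_0,x_1\in H$, an integer $M\ge1$, and arbitrary positive estimates $\hat L,\hat L_i$. Choose positive sequences with
> $$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\zeta_n/\alpha_n\to0,\qquad\varepsilon_n\to0,\qquad\delta_{i,n}\to0.$$
>
> **Step 1.** Choose real numbers $\theta_{j,n}$ with $|\theta_{j,n}|\,\|x_{n-j+1}-x_{n-j}\|\le\zeta_n$, and put
> $$w_n=x_n+\sum_{j=1}^{\min\{n,M\}}\theta_{j,n}(x_{n-j+1}-x_{n-j}).$$
>
> **Step 2.** Put $u_n=w_n-\alpha_nFw_n$.
>
> **Step 3.** Put $(x_{n+1},y_n)=\mathcal S(u_n;\varepsilon_n,\delta_n)$, where $\delta_n=(\delta_{i,n})_i$. Keep the current estimates, increase $n$ by one, and return to Step 1.

The second algorithm is designed for sharp constants. It cycles through a list of operators, with repetitions, and uses multipliers $h_j$ to drive the evaluation points together.

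> **Algorithm 2. Anchored cyclic method with multipliers**
>
> **Initialization.** Take firmly nonexpansive mappings $U_1,\dots,U_P$, a point $x_1\in H$ and $0<\eta\le1/4$. Put $\kappa=1-\eta$, $\nu=\eta/(4P^2)$ and $Z_1=(x_1,0)\in H\times H^P$.
>
> **Step 1.** Write $Z_n=(x_n,h)$ and $z_0=x_n$. Compute
> $$z_j=z_{j-1}-2\kappa(U_jz_{j-1}-h_j)\qquad(j=1,\dots,P).$$
>
> **Step 2.** With $\bar z=\frac1P\sum_{j=1}^Pz_j$, put
> $$\mathcal TZ_n=\big(z_P,\ (h_j-\nu(z_j-\bar z))_{j=1}^P\big).$$
>
> **Step 3.** Put $Z_{n+1}=(Z_1+n\mathcal TZ_n)/(n+1)$, increase $n$ by one, and return to Step 1.

**Lemma 7.** *Suppose that $U_1,\dots,U_P$ have a common zero $p$ with $\|x_1-p\|\le R$. Then Algorithm 2 satisfies*

$$\Big\|\sum_jU_jx_n\Big\|\le\frac{C'R}n,\qquad\Big(\sum_j\|U_jx_n\|^2\Big)^{1/2}\le\frac R{2(1-2\eta)\sqrt n}+\frac{C'R}n, \tag{11}$$

*where $C'$ depends only on $P$ and $\eta$.*

**Proof.** Steps 1 and 2 define a mapping $\mathcal T$ of the Hilbert space $\{(x,h):\sum_jh_j=0\}$, which we equip with the norm

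$$\|(x,h)\|^2=\|x\|^2+\frac{2\kappa}\nu\sum_j\|h_j\|^2.$$

Take two inputs $Z,Z'$. Until (12), the symbols $z_j,\bar z,h_j$ denote the differences between the two computations, and $g_j$ denotes the difference of the two values of $U_j$. From $z_j=z_{j-1}-2\kappa(g_j-h_j)$ and firm nonexpansiveness,

$$\begin{aligned}\|z_j\|^2-\|z_{j-1}\|^2&=-4\kappa\langle g_j,z_{j-1}\rangle+4\kappa\langle h_j,z_j\rangle+4\kappa^2(\|g_j\|^2-\|h_j\|^2)\\&\le4\kappa\langle h_j,z_j\rangle-4\kappa\eta\|g_j\|^2-4\kappa^2\|h_j\|^2.\end{aligned}$$

Since $\sum_jh_j=0$, the multiplier part of the squared norm changes by

$$-4\kappa\sum_j\langle h_j,z_j\rangle+2\kappa\nu\sum_j\|z_j-\bar z\|^2.$$

Furthermore,

$$\sum_j\|z_j-\bar z\|^2\le\sum_j\|z_j-z_0\|^2\le8P^2\sum_j(\|g_j\|^2+\|h_j\|^2).$$

Adding these relations and using $\kappa(\kappa-\eta)\ge(1-2\eta)^2$ gives

$$\|\mathcal TZ-\mathcal TZ'\|^2\le\|Z-Z'\|^2-4(1-2\eta)^2\sum_j\|h_j\|^2. \tag{12}$$

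Thus $\mathcal T$ is nonexpansive, and it fixes $(p,0)$.

Now return to the notation of the algorithm. Lemma 3 and (12) give

$$\sum_j\|h_j\|^2\le\frac{R^2}{4(1-2\eta)^2n},\qquad\|z_P-x_n\|^2+2\kappa\nu\sum_j\|z_j-\bar z\|^2\le\frac{4R^2}{n^2}.$$

The second bound shows that $z_j=x_n+O(R/n)$ for every $j$. Hence

$$h_j=U_jz_{j-1}+\frac{z_j-z_{j-1}}{2\kappa}=U_jx_n+O(R/n).$$

The first bound and $\sum_jh_j=0$ now give (11). □

**Theorem 1.** *Assume (A1)–(A5).*

*(i) In Algorithm 1, every $y_n$ is an $(\varepsilon_n,\delta_n)$-solution, and both $x_n$ and $y_n$ converge strongly to $x^\S$.*

*(ii) Suppose also that $\alpha_n=O(1/n)$, $\varepsilon_n=n^{-s}$ and $\delta_{i,n}=n^{-s_i}$, where $s,s_1,\dots,s_m>1/2$. For each fixed problem, the total counts for the first $n$ iterations satisfy*

$$N_B=o\Big(\frac1{\varepsilon_n\min_i\delta_{i,n}}\Big),\qquad N_i=o\big(\delta_{i,n}^{-2}\big).$$

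*(iii) Let $\hat L=L$, $\hat L_i=L_i$, $\operatorname{dist}(u^0,\Omega)\le R$ and $e,d_1,\dots,d_m\le R$. Then one call of $\mathcal S$ returns an $(\varepsilon,\delta)$-solution with*

$$N_B\le\frac{5CR^2}{ed},\qquad N_i\le\frac{5CR^2}{d_i^2}.$$

**Proof.** (i) The first claim is part of Lemma 6. Put $p=x^\S$ and $a_n=\|x_n-p\|^2$. For large $n$ we have $\alpha_nk^2\le\xi$, so $I-\alpha_nF$ has Lipschitz constant at most

$$(1-2\xi\alpha_n+k^2\alpha_n^2)^{1/2}\le1-\xi\alpha_n/2.$$

Thus $u_n-p=c_n-\alpha_nFp$, where

$$\|c_n\|\le(1-\xi\alpha_n/2)\|x_n-p\|+M\zeta_n.$$

By Lemma 6,

$$\|x_{n+1}-p\|\le\|u_n-p\|\le(1-\xi\alpha_n/2)\|x_n-p\|+O(\alpha_n).$$

It follows that $\{x_n\}$ is bounded and that $\|u_n-x_n\|=O(\alpha_n)$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ then yields

$$a_{n+1}\le(1-\xi\alpha_n/2)a_n+2\alpha_n\langle Fp,p-u_n\rangle+o(\alpha_n).$$

The estimates never decrease, so Lemma 6 gives $\|x_{n+1}-y_n\|\to0$. Hence $\{u_n\}$ and $\{y_n\}$ have the same weak cluster points, and these lie in $\Omega$ by (3) and Lemma 1. By (2), $\limsup\langle Fp,p-u_n\rangle\le0$. Lemma 2 gives $x_n\to p$, and therefore $y_n\to p$.

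(ii) The finitely many iterations that contain a restart have finite total cost. After them, the estimates are constant. Since $a_n\to0$ and $\|u_n-x_n\|=O(1/n)$, we have $\|u_n-p\|^2=a_n+o(1/n)$. The squared tolerances are also $o(1/n)$. The quantity $\Theta$ of the $n$th call therefore satisfies

$$\Theta_n=a_n-a_{n+1}+o(1/n).$$

For every $q>0$, summation by parts gives

$$\sum_{j\le n}j^q\Theta_j\le\sum_{j\le n}\big(j^q-(j-1)^q\big)a_j+o(n^q)=o(n^q).$$

Apply (9) with $q=s+\max_is_i$ for $B$, and with $q=2s_i$ for $G_i$.

(iii) Let $p$ be the projection of $u^0$ onto $\Omega$. Then $\Theta\le5R^2$ in (9). □

**Remark 1.** In the setting of [4], let $x_\alpha$ be the zero of $A+B+\alpha^\omega G+\alpha F$. Inequality (10) of that paper implies $\|Gx_\alpha\|=O(\alpha^{(1-\omega)/2})$, and hence $r(x_\alpha)=O(\alpha^{(1+\omega)/2})$. The conditions on $\alpha_n$ in [4] force $\alpha_n^{-2}=o(n)$, so the parameter needs more than order $\alpha^{-2}$ iterations to fall to $\alpha$. With $s/s_1=(1+\omega)/(1-\omega)$, Theorem 1(ii) reaches both of these residual orders with $o(\alpha^{-1})$ evaluations of $B$ and $o(\alpha^{\omega-1})$ evaluations of $G$.

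**Theorem 2.** *Let $m=1$ and let $A$ be maximally monotone. Let $B$ and $G_1$ be $1/L$- and $1/L_1$-inverse strongly monotone, and let $\operatorname{dist}(x_1,\Omega)\le R$, with $L,L_1,R$ known. Suppose that $\max\{e,d\}/R\to0$, and that either $A=0$ or $e/d\to0$. Then a deterministic method based on Algorithm 2 returns an $(\varepsilon,\delta)$-solution with*

$$N_B\le(1+o(1))\frac{R^2}{4e(e+d)},\qquad N_1\le(1+o(1))\frac{R^2}{4d(e+d)}. \tag{13}$$

*The terms $o(1)$ are uniform over the problems. When $A=0$, they are also uniform in $e/d$.*

**Proof.** Let $U,V$ be firmly nonexpansive mappings with a common zero within distance $R$ of $x_1$. We first show how to find $y$ with $\|Uy\|\le e$ and $\|Vy\|\le d$, within the two counts in (13).

By symmetry, assume $e\le d$. Fix $0<\eta\le1/4$. It suffices to obtain the factor $1+O(\eta)$, with an absolute constant, whenever $d/R$ is below a threshold that depends only on $\eta$.

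*Step 1: the case $e\ge\eta^3d$.* Run Algorithm 2 with $P_2=\lceil1/\eta\rceil$ copies of $V$ and $P_1=\lceil P_2d/e\rceil$ copies of $U$. Then $P=P_1+P_2$ is bounded in terms of $\eta$, and

$$P_2d\le P_1e\le(1+\eta)P_2d.$$

Put $X=\max\{P_1\|Ux_n\|,P_2\|Vx_n\|\}$. By the first bound in (11), the two terms in this maximum differ by at most $C'R/n$. For $n$ large in terms of $\eta$, the second bound therefore gives

$$X^2\,\frac{e+d}{(1+\eta)P_2d}\le X^2\Big(\frac1{P_1}+\frac1{P_2}\Big)\le\frac{R^2}{4(1-3\eta)^2n}.$$

Choose

$$n=\Big\lceil\frac{(1+\eta)R^2}{4(1-3\eta)^2P_2d(e+d)}\Big\rceil,$$

which tends to infinity as $d/R\to0$. Then $X\le P_2d\le P_1e$, so $y=x_n$ meets both tolerances. The counts are at most $nP_1$ and $nP_2$, as required.

*Step 2: the case $e<\eta^3d$.* Let $D=\lceil\eta^3d/e\rceil$, so that $\eta^3d\le De\le2\eta^3d$. Put

$$T=I-2U,\qquad\tilde T=(1-\eta)T^D+\frac\eta D\sum_{j=1}^DT^j,\qquad\tilde U=\frac{I-\tilde T}2.$$

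The mapping $\tilde U$ is firmly nonexpansive, vanishes at the zeros of $U$, and costs $D$ evaluations of $U$. Step 1, applied to $\tilde U$ and $V$, gives a point $x$ with

$$\|\tilde Ux\|\le(1-3\eta)De,\qquad\|Vx\|\le(1-3\eta)d.$$

This takes at most $(1+O(\eta))R^2/(4ed)$ evaluations of $U$ and $(1+O(\eta))R^2/(4d^2)$ evaluations of $V$. These are the required counts, because $e<\eta^3d$.

Next apply Lemma 4 at $u=x$, with $0,U$ in place of $A,B$, and with $\hat L=1$, $\lambda=D/\eta^2$ and $\sigma=\eta$. Its cost is $O(D/\eta^3)=O(d/e)$, which is $o(R^2/(ed))$. It gives a point $y$ such that $b=Uy$ and $w=x-y$ satisfy

$$\|\lambda b-w\|\le\eta\|w\|.$$

We claim that $\|b\|\le e$. If $w=0$, then $b=0$, so assume $w\ne0$.

Put $s_j=T^jx-x$. Since $Ty=y-2b$, nonexpansiveness gives $\|w+s_j+2b\|\le\|w+s_{j-1}\|$, and hence

$$\|w+s_j\|^2\le\|w+s_{j-1}\|^2-4\langle b,w+s_j\rangle.$$

Summing, we obtain for $1\le j\le D$

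$$2\langle w,s_j\rangle+\|s_j\|^2\le-4j\langle b,w\rangle+4\|b\|\sum_{l=1}^D\|s_l\|.$$

Average these inequalities with the weights that define $\tilde T$. Each weight is at least $\eta/D$, the mean of $j$ is at least $(1-\eta)D$, and the mean of $s_j$ is $-2\tilde Ux$. By (6), $\langle b,w\rangle\ge(1-\eta)\|b\|\|w\|$. Therefore

$$\begin{aligned}\langle w,\tilde Ux\rangle&\ge(1-\eta)^2D\|b\|\|w\|+\sum_{j=1}^D\Big(\frac\eta{4D}\|s_j\|^2-\|b\|\|s_j\|\Big)\\&\ge(1-\eta)^2D\|b\|\|w\|-\frac{D^2}\eta\|b\|^2\\&\ge(1-3\eta)D\|b\|\|w\|.\end{aligned}$$

The last step uses $D\|b\|/\eta=\eta\lambda\|b\|\le\eta(1+\eta)\|w\|$. The claim now follows from the bound on $\|\tilde Ux\|$. Finally, $\|w\|\le\lambda e/(1-\eta)\le3\eta d$, so $\|Vy\|\le d$.

*Step 3: application to the inclusion.* If $A=0$, take $U=B/L$ and $V=G_1/L_1$.

If $A$ is arbitrary and $e/d\to0$, let $W=I-2B/L$, which is nonexpansive. Take

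$$U=\tfrac12\big(I-J_{(2/L)A}W\big),\qquad V=G_1/L_1,$$

with tolerances $e$ and $d-2e$. From the resulting point $y$, compute $y'=J_{(2/L)A}Wy$. Then $\|y-y'\|\le2e$, so $\|G_1y'\|\le\delta_1$. The vector $\frac L2(Wy-Wy')$ belongs to $(A+B)y'$ and has norm at most $Le=\varepsilon$. Since $e/d\to0$, the counts satisfy (13). □

## 4. Worst-Case Examples

In this section $H$ is separable and infinite-dimensional. A *method* knows $R,L,L_i$ and the tolerances. It may evaluate $B$, the $G_i$ and $J_{\lambda A}$ at any points and with any $\lambda>0$. Each query, and the output, is a measurable function of a random seed and of the earlier answers. No linear span condition is imposed.

Let $\mathcal C$ be the class of problems in which $A$ is maximally monotone, $B$ is $1/L$-inverse strongly monotone, each $G_i$ is $1/L_i$-inverse strongly monotone, and $\operatorname{dist}(0,\Omega)\le R$. These problems satisfy the assumptions of Section 3 and, when $m=1$, those of [4].

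**Theorem 3.** *Suppose that a method returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$ on every problem in $\mathcal C$, using at most $N_B$ evaluations of $B$ and $N_i$ evaluations of $G_i$. Then:*

*(i) $N_i+1\ge R^2/(4d_i^2)$ for every $i$.*

*(ii) If $m=1$, then $N_B+1\ge R^2/(4e(e+d))$ and $N_1+1\ge R^2/(4d(e+d))$. This holds even if the method is only required to handle $A=0$.*

*(iii) If $e\le R/8$, then $N_B+1\ge R^2/(512\,ed)$.*

*Each bound remains valid when all operators except the one being counted are known to the method.*

The three parts are proved in Examples 1–3, which share one construction. Fix a unit vector $f_0$, and write

$$t(x)=\langle x,f_0\rangle,\qquad\Pi x=x-t(x)f_0.$$

Given $n\ge1$, $a>0$ and $0<q<1$, put

$$p_j=aq^{2(j-1)},\qquad\psi_j(s)=\min\big\{p_{j+1},\ \max\{0,\ p_{j+1}+q(s-p_j)\}\big\}.$$

The function $\psi_j$ is $q$-Lipschitz, satisfies $\psi_j(p_j)=p_{j+1}$, and vanishes for $s\le(1-q)p_j$. For orthonormal vectors $f_1,\dots,f_n\perp f_0$, define

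$$Sx=p_1f_1+\sum_{j=1}^{n-1}\psi_j(\langle x,f_j\rangle)f_{j+1},\qquad\chi(x)=p_{n+1}-\psi_n(\langle x,f_n\rangle),\qquad p=\sum_{j=1}^np_jf_j.$$

Then $Sp=p$, $\chi(p)=0$, and

$$\|Sx-Sx'\|^2+|\chi(x)-\chi(x')|^2\le q^2\|\Pi(x-x')\|^2. \tag{14}$$

**Lemma 8.** *Consider a method that makes at most $N<n$ queries to $(S,\chi)$ and has no other information about $f_1,\dots,f_n$. These vectors can be chosen so that, with probability at least $3/4$, its output $y$ satisfies*

$$\chi(y)=p_{n+1},\qquad\|Sy\|^2\le\sum_{j=1}^{N+1}p_j^2. \tag{15}$$

**Proof.** By padding or truncating, we may assume that the method makes exactly $N$ queries $z_1,\dots,z_N$ on any sequence of answers. An undefined query or output is taken to be $0$. Put $z_{N+1}=\dots=z_n=y$.

We simulate the method, answering the $l$th query with

$$\Big(p_1f_1+\sum_{j<l}\psi_j(\langle z_l,f_j\rangle)f_{j+1},\ \ p_{n+1}\Big).$$

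The simulated random vectors $z_1,\dots,z_l$ depend only on the seed and on $f_1,\dots,f_{l-1}$. Take an infinite orthonormal sequence orthogonal to $f_0,\dots,f_{l-1}$. By Bessel's inequality, its inner products with $z_1,\dots,z_l$ tend to zero for every seed, and hence in probability. We may therefore choose a deterministic member $f_l$ of this sequence with

$$\mathbb P\Big(\max_{j\le l}\langle z_j,f_l\rangle>(1-q)p_l\Big)\le\frac1{4n}.$$

Do this successively for $l=1,\dots,n$.

With probability at least $3/4$, we then have $\psi_l(\langle z_j,f_l\rangle)=0$ for all $j\le l\le n$. On this event the simulated answers are the true ones, so the simulated and true runs agree. Moreover, $\psi_l(\langle y,f_l\rangle)=0$ for all $l>N$, which gives (15). □

For $c>0$, define $U_c=(I-T_c)/2$, where

$$T_cx=Sx+\frac{(c^2-1)t(x)-2c\chi(x)}{c^2+1}f_0.$$

Since $(c^2-1)^2+4c^2=(c^2+1)^2$, the Cauchy–Schwarz inequality and (14) show that $T_c$ is nonexpansive. Thus $U_c$ is firmly nonexpansive, and

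$$U_cp=0,\qquad\langle U_cx,f_0\rangle=\frac{t(x)+c\chi(x)}{1+c^2}. \tag{16}$$

In each example, operators that are not mentioned are zero, and $p\in\Omega$. Only the operator being counted depends on $f_1,\dots,f_n$, and one query to $(S,\chi)$ evaluates it. By Lemma 8, it suffices to show that, if the budget $N$ violates the claimed bound, no point satisfying (15) is an $(\varepsilon,\delta)$-solution.

**Example 1 (proof of (i)).** Let $A$ be the normal cone operator of the hyperplane $\{t=0\}$, and let $G_i=L_iU_c$ with $c=1$. An $(\varepsilon,\delta)$-solution has $t(y)=0$, so (16) gives $\chi(y)\le2d_i$.

Suppose that $n=N+1<R^2/(4d_i^2)$, and take $a=R/\sqrt n$. Then $\|p\|\le R$, and $p_{n+1}>2d_i$ when $q$ is close enough to $1$. Hence (15) excludes a solution. □

**Example 2 (proof of (ii)).** Let $A=0$, $G_1x=L_1t(x)f_0$ and $B=LU_c$, where $c^2=(e+d)/e$. An $(\varepsilon,\delta)$-solution has $|t(y)|\le d$, so (16) gives

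$$\chi(y)\le\frac{d+e(1+c^2)}c=2\sqrt{e(e+d)}.$$

Suppose that $n=N+1<R^2/(4e(e+d))$. With $a=R/\sqrt n$ and $q$ close enough to $1$, we have $\|p\|\le R$ and $p_{n+1}>2\sqrt{e(e+d)}$. Again (15) excludes a solution. Exchanging the roles of $B$ and $G_1$ gives the bound for $N_1$. □

**Example 3 (proof of (iii)).** Here the known operators force the output to lie near a sphere, while the explored part of $B$ has small residuals only well inside that sphere. Put

$$\nu=\frac{16ed}{R^2},\qquad\beta=\frac ed,\qquad q=\frac1{1+2\nu},$$

and choose $a$ so that $\|p\|=R$. Take an index $i$ with $d_i=d$, and define

$$G_ix=L_it(x)f_0,\qquad Bx=\frac L2\Big(\Pi x-\frac1qSx\Big),$$

$$Ax=L\nu\,\Pi x+L\Big(\beta t(x)+2\sqrt{\nu\beta}\,\big(\|\Pi x\|-R\big)\Big)f_0.$$

By (14), the mapping $x\mapsto x-2Bx/L=Sx/q+t(x)f_0$ is nonexpansive. Hence $B$ is $1/L$-inverse strongly monotone. For $h=x-x'$,

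$$\langle Ax-Ax',h\rangle\ge L\big(\sqrt\nu\,\|\Pi h\|-\sqrt\beta\,|t(h)|\big)^2\ge0.$$

Since $A$ is continuous, it is maximally monotone by Lemma 1. The identity $\nu+1/2=1/(2q)$ gives

$$\frac1L(A+B)x=\frac{\Pi x-Sx}{2q}+\Big(\beta t(x)+2\sqrt{\nu\beta}\,\big(\|\Pi x\|-R\big)\Big)f_0.$$

In particular, $p\in\Omega$.

Let $y$ be an $(\varepsilon,\delta)$-solution. Then $|t(y)|\le d$, and the two orthogonal components above give

$$\|\Pi y-Sy\|\le2e\le\frac R4,\qquad R-\|\Pi y\|\le\frac{e+\beta d}{2\sqrt{\nu\beta}}=\frac R4.$$

Hence $\|Sy\|\ge R/2$. On the other hand, (15) and $1-q\le2\nu$ imply

$$\|Sy\|^2\le R^2\,\frac{1-q^{4(N+1)}}{1-q^{4n}}\le R^2\,\frac{8\nu(N+1)}{1-q^{4n}}.$$

If $N+1<R^2/(512ed)$, then $8\nu(N+1)<1/4$. Choosing $n$ large makes the right side smaller than $R^2/4$, so (15) excludes a solution. □

**Remark 2.** Theorem 1(iii) and Theorem 3(i),(iii) prove (5). Theorem 3(ii) shows that both constants in (13) are sharp. The little-$o$ bounds of Theorem 1(ii) concern a fixed problem, so they do not conflict with these worst-case bounds.

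**Remark 3.** The operator $A$ changes the answer. Let $m=1$, fix a small $e$, and let $d\to0$. For problems in $\mathcal C$ with $A=0$, Theorem 2 keeps $N_B$ bounded. For general $A$, Example 3 forces $N_B$ to grow like $1/d$, although the tolerance for the inclusion is fixed and both $A$ and $G_1$ are known.

## 5. Conclusions

Algorithm 1 extends the strong convergence result of [4] to finitely many monotone Lipschitz null point operators. It keeps the multi-step inertia, drops the slow variation condition, and needs no constant of the operators. Its inner procedure evaluates $B$ and every $G_i$ an optimal number of times, up to absolute constants, for small tolerances in any ratio. For an inverse strongly monotone pair, with $A=0$ or $e/d\to0$, Theorem 2 also attains both leading constants.

The results have some limits. Unlike the methods of [4], Algorithm 1 has inner loops, and its absolute constants have not been optimized. The counts refer to the residuals (3), not to the distance from $x^\S$. We prove no lower bound on the number of resolvents and report no numerical tests. We leave open the sharp constants for a merely monotone $B$, for general $A$ when $e/d$ does not tend to zero, and for $m\ge2$ with unequal tolerances.
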